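# An exact threshold for the approximate solvability of multi-valued variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metric characterizations of strong well-posedness for the problem $f\in Ax+\partial J(x)$ require $\varepsilon$-solutions to exist for every $\varepsilon>0$. We determine the accuracy that can be guaranteed. Let $A$ be monotone, hemicontinuous and coercive on an infinite-dimensional Banach space, and let $\partial$ be Clarke's subdifferential. Then the supremum over Lipschitz $J$ of the infimal residual equals the supremum of the circulation of $A$ per unit length along closed polygons. In Asplund spaces the same holds for the limiting subdifferential.

For a bounded coercive linear $A$ on an infinite-dimensional Hilbert space, approximating sequences exist for all $f$ and all Lipschitz $J$ with relaxed monotonicity constant $\alpha$ if and only if $A$ is symmetric or $\alpha$ does not exceed the bottom of the essential spectrum of its symmetric part.

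For a fixed Lipschitz, monotone and coercive operator on $\mathbb R^d$, extended by the identity to $\mathbb R^{d+n}$, the circulation threshold separates dimension-free from exponential oracle complexity.

2020 *Mathematics Subject Classification:* 49K40; 49J52; 47J20; 90C60

*Keywords:* variational inequality, well-posedness, approximating sequence, relaxed monotonicity, Ekeland's principle

## 1. Introduction

Tykhonov [17] called a minimization problem well-posed when all its minimizing sequences converge to a unique minimizer. Goeleven and Mentagui [5] carried this idea over to hemivariational inequalities, and Xiao, Yang and Huang [18] gave conditions under which it reduces to unique solvability. Oveisiha [13] studied the multi-valued inequality formed by an operator $A$, a load $f$ and the limiting subdifferential of a function $J$. In that paper strong well-posedness is related to unique solvability under a *smallness condition*: the monotonicity of $A$ must outweigh the nonmonotonicity of $\partial J$. It is also described through the sets $\Omega(\varepsilon)$ of $\varepsilon$-solutions, which must be nonempty and shrink to a point. See also Sofonea and Xiao [16].

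These criteria leave open when $\Omega(\varepsilon)$ is nonempty. For coercive problems in reflexive spaces, existence follows from compactness assumptions or from the smallness condition [7, 12]. If $A$ has a potential, Ekeland's principle [4] supplies approximating sequences without either. One might expect the same when $A$ is close to potential, for instance linear with a small skew part of finite rank. We show that this is false, and we compute the loss exactly.

Let $\kappa(A)$ be the supremum of the circulation of $A$ per unit length along closed polygons. Theorem 1 states that, for every monotone, hemicontinuous and coercive $A$ on any infinite-dimensional Banach space,
$$\sup_{J\ \mathrm{Lipschitz}}\ \inf_x\ \operatorname{dist}\big(f,\,Ax+\partial J(x)\big)=\kappa(A),$$
where $\partial$ is Clarke's subdifferential. In finite dimensions the left side is zero. Theorem 2 treats bounded coercive linear operators on infinite-dimensional Hilbert spaces. It finds the exact relaxed monotonicity constant beyond which any asymmetry allows all approximating sequences to disappear, even for smooth $J$. Theorem 3 shows that, for a fixed Lipschitz operator extended by the identity, $\kappa$ is also the accuracy below which the finite-dimensional problem becomes exponentially hard. Our functions $J$ are general functionals, and we do not claim that they are of integral type.

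The upper bound in Theorem 1 follows directly from Ekeland's principle. The duality behind it is familiar from Mañé's critical value [3]. The main work lies in the lower bounds. Gossez [6] found a particular coercive maximal monotone operator with nondense range in a nonreflexive space. Removing a zero along an infinite tube is an idea used by Lin and Sternfeld [10] for approximate fixed points, and by Azagra and Jiménez-Sevilla [1] for exact critical points. Hiding a zero at the end of a long tube is due to Hirsch, Papadimitriou and Vavasis [8], with a Euclidean version by Rubinstein [15]. In [8, 10, 15] the whole vector field may be chosen, whereas here $A$ is prescribed and only a gradient may be added. We therefore construct a function whose critical set follows a valley and a ridge, and wind these in opposite directions around one loop on which $A$ has nonzero circulation.

Section 2 fixes the notation and describes $\kappa$. Section 3 contains the construction and the three theorems.

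## 2. Notations and preliminaries

All spaces are real, and $\mathbb C$ is regarded as the Euclidean plane. For a locally Lipschitz function $J$ on a Banach space $X$, put
$$J^\circ(x;h)=\limsup_{x'\to x,\ t\downarrow0}\frac{J(x'+th)-J(x')}{t}.$$
This is the support function of Clarke's subdifferential $\partial J(x)$. We use the following rules [2, Chapter 2].

- The operation $J\mapsto J^\circ$ is subadditive and is preserved by $C^1$ changes of variables.
- For continuous convex functions it gives the directional derivative.
- If $\Theta$ is $C^1$ with nonnegative partial derivatives, then $\Theta(a,b)^\circ\le\Theta_a\,a^\circ+\Theta_b\,b^\circ$.

Our standing hypothesis is the following.

**Condition H.** The operator $A:X\to X^*$ is monotone, hemicontinuous and coercive, the last meaning that $\langle Ax,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. The set $D\subset X$ is closed and convex, with $0\in\operatorname{int}D$.

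Such an operator is locally bounded and norm-to-weak\* continuous [9, 14].

**Definition 1.** For $f\in X^*$, a Lipschitz function $J:X\to\mathbb R$ and $\varepsilon\ge0$, let
$$\Omega(\varepsilon)=\{x\in D:\ \forall y\in D\ \ \exists\xi\in\partial J(x),\ \ \langle Ax-f+\xi,y-x\rangle\ge-\varepsilon\|y-x\|\}.$$
The points of $\Omega(0)$ are the *solutions*. An *approximating sequence* is a sequence $x_n\in\Omega(\varepsilon_n)$ with $\varepsilon_n\to0$. The problem is *strongly well-posed* if it has a unique solution and every approximating sequence converges to it in norm. Its *residual* is
$$r(A,f,J)=\inf\{\varepsilon\ge0:\Omega(\varepsilon)\ne\varnothing\}.$$

Approximating sequences exist exactly when $r=0$. For $D=X$, separation shows that $x\in\Omega(\varepsilon)$ if and only if $\operatorname{dist}(f,Ax+\partial J(x))\le\varepsilon$.

*Remark 1.* The problem of [13] with kernel $\eta(x,y)=x-y$ is obtained by taking $D=X$ and using the limiting subdifferential $\partial_MJ$. One always has $\partial_MJ\subset\partial J$. In Asplund spaces, $\partial J(x)$ is the weak\* closed convex hull of $\partial_MJ(x)$ [11, Theorem 3.57]. Hence using $\partial_M$ can only increase $r$, and does not change it in Asplund spaces.

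**Definition 2.** Put $\int_{[x,y]}A=\int_0^1\langle A(x+t(y-x)),y-x\rangle\,dt$, and extend this additively to polygonal paths $\gamma$. Writing $|\gamma|$ for length, set
$$\kappa_D(A)=\sup\Big\{\frac1{|\gamma|}\int_\gamma A:\ \gamma\text{ a nonconstant closed polygon in }D\Big\}\in[0,\infty].$$
We write $\kappa(A)$ when $D=X$.

This number measures how far $A$ is from having a potential.

**Proposition 1.** *Assume Condition H and let $0\le k<\infty$. Then $\kappa_D(A)\le k$ if and only if there is $\Phi:D\to\mathbb R$ with $\Phi(0)=0$ and*
$$\Big|\Phi(y)-\Phi(x)-\int_{[x,y]}A\Big|\le k\|y-x\|\qquad(x,y\in D).\tag{2.1}$$
*Such a $\Phi$ is continuous, and $\Phi-L\|\cdot\|$ is bounded below for every $L$.*

*Proof.* Summing (2.1) along a closed polygon gives $\kappa_D(A)\le k$. Conversely, let $\Phi(x)$ be the infimum of $\int_\gamma A+k|\gamma|$ over polygons in $D$ from $0$ to $x$. Closing $\gamma$ by a segment shows that $\Phi(x)\ge\int_{[0,x]}A-k\|x\|$, and in particular that $\Phi(0)=0$. Appending $[x,y]$ or $[y,x]$ to a path gives (2.1).

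Continuity follows from the local boundedness of $A$. Monotonicity and (2.1) give
$$\Phi(x)\ge\langle A(x/2),x/2\rangle-(k+\|A0\|)\|x\|.$$
The first term on the right is superlinear and is at least $-\|A0\|\|x\|$. This proves the last assertion. □

In particular, $\kappa(A)=0$ exactly when $A$ is potential, that is, the Gâteaux derivative of a function.

**Definition 3.** A *$C$-pair* on a Banach space $V$ consists of $C$-Lipschitz maps $g:V\to[0,\infty)$ and $q:V\to\mathbb C$ such that $|q|\le1$ and
$$q(v)=0,\qquad g^\circ(v;-v)\le-\|v\|\qquad\text{whenever }\|v\|\ge1.\tag{2.2}$$
It is *smooth* if $V$ is a Hilbert space and $g,q$ have $C$-Lipschitz derivatives. A point $v$ is *movable* if some $h\in V$ with $\|h\|\le C$ satisfies one of the following.

(a) $g^\circ(v;h)\le-1$.

(b) $g^\circ(v;h)\le0$, the map $q$ is $C^1$ near $v$, $|q(v)|=1$ and $q'(v)h=iq(v)$.

## 3. Main results

All the lower bounds rest on the following construction.

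**Lemma 1.** *Every infinite-dimensional Banach space carries, for some $C$, a $C$-pair for which all points are movable. In a Hilbert space the pair can be chosen smooth.*

*Proof.* We first work in $V=\mathbb C\times\mathbb R\times W$ with the $\ell_2$-sum norm, and write $v=(y,t,w)$ and $t=t(v)$. For later use, we allow $1\le N\le\infty$. Suppose that $e_n\in W$ and $e_n^*\in W^*$, indexed by the integers $0\le n\le N$, satisfy
$$\|e_n\|\le B,\qquad\|e_n^*\|\le1,\qquad e_n^*(e_n)=1,\qquad|e_n^*(e_l)|\le\tfrac18\quad(l\ne n).\tag{3.1}$$
All constants in Steps 1–4 are chosen to depend only on $B$.

*Step 1: a tube.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,2]$ and to $1$ on $[4,\infty)$. On $I=(-1,2\pi N+1)$ define
$$\Gamma(s)=e_0+\sum_{0\le n<N}\zeta(s-2\pi n)(e_{n+1}-e_n).$$
Each $\Gamma(s)$ is a convex combination of two consecutive vectors $e_n$. We claim that
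$$\|\Gamma(s+2\pi l)-\Gamma(s)\|\ge\tfrac5{16}\qquad(l=1,2,\dots;\ \ s,\ s+2\pi l\in I).\tag{3.2}$$
The difference has the form $(1-\zeta)(e_{n+l}-e_n)+\zeta(e_{n+l+1}-e_{n+1})$, where $\zeta=0$ and the second term is absent if $n+l=N$. Applying $e_n^*$ when $\zeta\le\frac12$, and $e_{n+l+1}^*$ otherwise, proves (3.2).

Fix a smooth nondecreasing $\tau$ with $\tau(s)=s$ for $s\le\frac12$, constant for $s\ge1$. For $s\in I$ and $u=(\rho,t',w')\in\mathbb R\times\mathbb R\times W$ with $\|u\|<\frac18$, put
$$\Xi(s,u)=\big((1+\rho)e^{is}-1,\ \tau(s)+t',\ \Gamma(s)-e_0+w'\big).$$
By (3.2), $\Xi$ is injective. Locally $s$ is a branch of $\arg(1+y)$, and $1+\rho=|1+y|$. Hence $\Xi$ is a diffeomorphism onto a bounded open set $U$, and both $\Xi$ and $\Xi^{-1}$ have bounded first and second derivatives. Moreover, $\Xi(0,0)=0$ and $\|\Xi(s,u)-\Xi(s,0)\|=\|u\|$.

At a point $v=\Xi(s,u)$, we write $[s_1,u_1]$ for the vector $\Xi'(s,u)(s_1,u_1)$.

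*Step 2: an ambient function.* Choose $\mu\ge1$ with $\|\Xi(s,0)\|\le\mu\tau(s)$ for $s\ge0$. Put
$$\mathcal K=\{v:\|v\|\le2\mu\,t(v)\},\qquad b(v)=t(v)^2+\operatorname{dist}(v,\mathcal K)^2.$$
The function $b$ is convex and positively homogeneous of degree two. It is comparable to $\|v\|^2$, because
$$\|v\|\le(1+2\mu)\operatorname{dist}(v,\mathcal K)+2\mu|t(v)|.$$
Its local Lipschitz constant at $v$ is $O(\|v\|)$. In a Hilbert space it has a Lipschitz gradient.

Near $(s,u)=(0,0)$, the norm of $v=\Xi(s,u)$ is comparable to $|s|+\|u\|$, and $[s,u]=v+O(\|v\|^2)$. Since $b^\circ(v;-v)=-2b(v)$, there is $s_0\in(0,\frac18)$ such that
$$b^\circ(v;-[s,u])\le-b(v)\qquad(|s|\le s_0,\ \|u\|\le s_0).\tag{3.3}$$
Let $\delta_0=s_0/4$. If $s\ge s_0$ and $\|u\|\le\delta_0$, then
$$2\mu t(v)-\|v\|\ge\mu s_0-(2\mu+1)\delta_0>0.$$
Thus $b=t^2$ near $v$, and
$$b^\circ(v;-[1,0])=-2t(v)\tau'(s)\le0\qquad(s\ge s_0,\ \|u\|\le\delta_0).\tag{3.4}$$

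*Step 3: the pair.* Let $\bar s$ be the point of $[0,2\pi N]$ nearest to $s$. On $U$ put
$$d^2=(s-\bar s)^2+\|u\|^2,\qquad T=\{d\le\delta_0\}.$$
The set $T$ contains a ball of fixed radius about $0$.

It is also closed in $V$. Indeed, for a Cauchy sequence $\Xi(s_j,u_j)$ in $T$, the difference $s_j-s_l$ lies within $o(1)$ of $2\pi\mathbb Z$, while $\|\Gamma(s_j)-\Gamma(s_l)\|\le2\delta_0+o(1)$. By (3.2) and the Lipschitz continuity of $\Gamma$, we get $s_j-s_l\to0$. Hence $(s_j,u_j)$ converges.

Fix $b_0\ge\sup_Ub$ and put $a=(b_0+4)d^2/\delta_0^2$. This is a convex function of $(s,u)$. Choose:

- a smooth convex $\varphi$ with $\varphi=0$ on $(-\infty,3]$ and $\varphi(x)=x-\frac72$ for $x\ge4$;
- a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$;
- a smooth compactly supported function $q_0$ of $(y,\|v\|^2)$, with $|q_0|\le1$, equal to $(1+\bar y)/|1+y|=e^{-is}$ on $U$.

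Define
$$\begin{aligned}
G&=a-\varphi(a-b),& q&=\chi(a)e^{is}+(1-\chi(a))e^{-is}&&\text{on }U,\\
G&=b+\tfrac72,& q&=q_0&&\text{on }V\setminus T.
\end{aligned}$$
These two open sets cover $V$. The definitions agree on $U\setminus T$, where $a\ge b+4$. We have $G\ge0$, and on $U$
$$G^\circ\le\max(a^\circ,b^\circ),\qquad G=a\ \text{ where }a\le3.$$
Put $g=\sqrt{1+G}$. The local Lipschitz constant of $G$ is $O(1+\|v\|)=O(g)$. Thus $g$ is Lipschitz, and so is $q$. In a Hilbert space both have Lipschitz derivatives.

*Step 4: the directions.* We write $c_0$ for positive constants.

1. Let $v\notin T$. Then $\|v\|$ is bounded away from zero, and $g^\circ(v;-v)=-b/\sqrt{b+9/2}\le-c_0\|v\|$. Take $h=-v/\|v\|$.
2. Let $v\in T$, $a<1$ and $s\le2\pi N$. Near $v$ we have $G=a$ and $q=e^{is}$. Since $s\le\bar s$, the vector $h=[1,0]$ satisfies (b).
3. Let $v\in T$ and $1\le a<3$. Near $v$ we have $G=a$. For $h=-[s-\bar s,u]$ we get $G^\circ(v;h)=-2a\le-2$.
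4. Let $v\in T$, $a\ge3$ and $s\le s_0$. Since $a\ge3$, the norm of $v$ is bounded away from zero. For $h=-[s,u]$ we get $a^\circ(v;h)=-2a$, and (3.3) gives $b^\circ(v;h)\le-c_0$.
5. Let $v\in T$, $a\ge3$ and $s>s_0$. Take $h=-[1,0]$. Then $a^\circ(v;h)\le0$ because $s\ge\bar s$, and $b^\circ(v;h)\le0$ by (3.4). Since $q=e^{-is}$ near $v$, condition (b) holds.

All these vectors $h$ are uniformly bounded. In cases 1, 3 and 4 we have $g^\circ(v;h)\le-c_0$. The only points not covered lie in
$$T\cap\{s>2\pi N\},\tag{3.5}$$
which is empty when $N=\infty$.

*Step 5: normalization.* Every infinite-dimensional Banach space is isomorphic to some $V$ as above, with $W$ infinite-dimensional, and a Hilbert space is isometric to one. A suitably normalized basic sequence in $W$, together with Hahn–Banach extensions of its coefficient functionals, gives (3.1) with $N=\infty$. Compose $g$ and $q$ with a large multiple of the isomorphism, and multiply $g$ by a large constant. This gives (2.2), turns cases 1, 3 and 4 into (a), and preserves (b). □

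For $\delta>0$ let $\pi_\delta(z)=(\|z\|^2+\delta^2)^{1/2}$. This function is convex and $1$-Lipschitz, and
$$-\pi_\delta^\circ(z;-z)=\frac{\|z\|^2}{\pi_\delta(z)}\ge\|z\|-\delta,\qquad\frac{\|z\|^2}{\pi_\delta(z)}\ge\frac{\|z\|}2\quad\text{if }\|z\|\ge\delta.\tag{3.6}$$

**Theorem 1.** *Let $X$ be an infinite-dimensional Banach space, assume Condition H, and let $f\in X^*$. Then*
$$\sup\{r(A,f,J):J\text{ is Lipschitz}\}=\kappa_D(A).$$
*The supremum is unchanged if $J$ is required to have bounded support and, when $X$ is a Hilbert space, a Lipschitz gradient. In particular, for $D=X$, approximating sequences exist for every Lipschitz $J$ if and only if $A$ is potential.*

*Proof.* Replacing $A$ by $A-f$, we may assume that $f=0$. Write $\kappa=\kappa_D(A)$.

*Upper bound.* Suppose $\kappa<\infty$, and take $\Phi$ from Proposition 1 with $k=\kappa$. For Lipschitz $J$, the function $\Phi+J$ is continuous and bounded below on $D$. Given $\varepsilon>0$, Ekeland's principle yields $x\in D$ such that
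$$(\Phi+J)(x')\ge(\Phi+J)(x)-\varepsilon\|x'-x\|\qquad(x'\in D).$$
Put $x'=x+t(y-x)$, apply (2.1), divide by $t$ and let $t\downarrow0$. This gives $x\in\Omega(\kappa+\varepsilon)$.

*Lower bound.* Let $0<k<\kappa$. We construct $J$ so that each $x\in D$ has a direction $H$, with $x+tH\in D$ for some $t>0$, satisfying
$$\Delta:=\langle Ax,H\rangle+J^\circ(x;H)+k\|H\|<0.\tag{3.7}$$
Then $\Omega(k)=\varnothing$, and so $r\ge k$.

Choose a closed polygon in $D$, oriented so that $\int_\gamma A+k|\gamma|<0$. It lies in a finite-dimensional subspace $Z$. Shrink it slightly towards $0$ and mollify its parametrization. This gives a smooth $2\pi$-periodic curve $\omega$ in $Z\cap\operatorname{int}D$ for which the continuous function $\langle A\omega,\omega'\rangle+k\|\omega'\|$ has negative mean. Hence there are $\sigma>0$ and a smooth periodic function $j_0$ with
$$\langle A\omega,\omega'\rangle+k\|\omega'\|+j_0'\le-3\sigma.\tag{3.8}$$

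Take a smooth $\chi_1:\mathbb R\to[0,1]$ supported in $[\frac12,2]$ with $\chi_1(1)=1$. Define smooth maps on $\mathbb C$ by
$$P(\rho e^{i\theta})=\chi_1(\rho)\omega(\theta),\qquad j(\rho e^{i\theta})=\chi_1(\rho)j_0(\theta).$$
The set $P(\mathbb C)$ is compact, contains $0$ and lies in $\operatorname{int}D$. It therefore has a neighbourhood $\mathcal N\subset\operatorname{int}D$ on which $\|Ax\|\le M$ for some $M$.

Let $V$ be a closed complement of $Z$, and let $(g,q)$ be a $C$-pair on $V$ from Lemma 1. Choose $\delta\in(0,1]$ so small that $\mathcal N$ contains the closed $2\delta$-neighbourhood of $P(\mathbb C)$, that $(M+k)C\delta\le\sigma$, and that
$$|\langle Ax-A\omega(\theta),\omega'(\theta)\rangle|\le\sigma\qquad\text{whenever }\|x-\omega(\theta)\|\le2\delta.\tag{3.9}$$
The last requirement can be met because $(x,\theta)\mapsto\langle Ax,\omega'(\theta)\rangle$ is continuous and the circle is compact. Put
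$$p=P\circ q,\qquad\lambda=2(M+k+1),\qquad\Lambda=2\lambda+C\big(M+k+\lambda\operatorname{Lip}p+\operatorname{Lip}(j\circ q)\big).$$
Writing $x=z+\delta v$ with $z\in Z$ and $v\in V$, define the Lipschitz function
$$J(x)=\lambda\pi_\delta(z-p(v))+j(q(v))+\Lambda g(v).\tag{3.10}$$
In a Hilbert space its gradient is Lipschitz. We now verify (3.7).

*Case 1: $\|v\|>1$.* Take $H=-x$. Monotonicity gives $\langle Ax,H\rangle\le\langle A0,H\rangle\le M\|x\|$. Since $q=0$ near $v$, (2.2) and (3.6) give
$$J^\circ(x;H)\le-\lambda(\|z\|-\delta)-\Lambda\|v\|\le-\lambda\|x\|.$$
Thus $\Delta<0$.

*Case 2: $\|v\|\le1$ and $\|z-p(v)\|\ge\delta$.* Take $H=p(v)-z$, so that $x+H\in\mathcal N$. Monotonicity gives $\langle Ax,H\rangle\le\langle A(x+H),H\rangle\le M\|H\|$. Only the first term of (3.10) varies in this direction, so $J^\circ(x;H)\le-\lambda\|H\|/2$ by (3.6). Again $\Delta<0$.

*Case 3: $\|v\|\le1$ and $\|z-p(v)\|<\delta$.* Now $\|x-p(v)\|\le2\delta$, so $x\in\mathcal N$ and every direction is admissible. Let $h$ be given by the movability of $v$.

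If (a) holds, take $H=\delta h$. Then
$$\Delta\le C\big(M+k+\lambda\operatorname{Lip}p+\operatorname{Lip}(j\circ q)\big)-\Lambda<0.$$

If (b) holds, write $q(v)=e^{i\theta}$. Then $p(v)=\omega(\theta)$ and $p'(v)h=\omega'(\theta)$. Take $H=\omega'(\theta)+\delta h$. The map $x\mapsto z-p(v)$ is $C^1$ near $x$ and has zero derivative in direction $H$. So the first term of (3.10) contributes nothing, and $J^\circ(x;H)\le j_0'(\theta)$. By (3.8) and (3.9),
$$\Delta\le\langle Ax,\omega'\rangle+k\|\omega'\|+j_0'+(M+k)C\delta\le-\sigma.$$
This proves (3.7).

*Bounded support.* By (2.2), $g(v)\ge\|v\|-1$, so $J(x)\to\infty$ as $\|x\|\to\infty$. Choose $R$ such that $\langle Ax,x\rangle>(k+\operatorname{Lip}J)\|x\|$ for $\|x\|\ge R$. Let $\vartheta$ be smooth, with $0\le\vartheta'\le1$, such that $\vartheta'=1$ up to $\sup_{\|x\|\le R}J(x)$ and $\vartheta=0$ near $+\infty$. Then $\vartheta\circ J$ has bounded support and the same regularity as $J$. For this function, (3.7) is unchanged when $\|x\|<R$, and holds with $H=-x$ when $\|x\|\ge R$. □

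*Example 1.* Let $A$ be bounded, linear and coercive on an infinite-dimensional Hilbert space, with skew part $K=(A-A^*)/2$. Let $D$ be the ball of radius $R$ about $0$. The symmetric part has no circulation, so $\kappa_D(A)\le R\|K\|$. For orthonormal $z_1,z_2$, the circle $R(z_1\cos\theta+z_2\sin\theta)$ has circulation $R\langle Kz_1,z_2\rangle$ per unit length. Hence
$$\sup_Jr(A,f,J)=R\|K\|.$$
The estimate obtained by simply discarding the skew part is therefore optimal, even when $K$ has rank two. For $D=X$ the supremum is infinite unless $K=0$.

We next restrict the nonmonotonicity of $\partial J$. On a Hilbert space, let $\mathcal J(\alpha)$ be the class of Lipschitz functions $J$ such that
$$\langle\xi-\xi',x-x'\rangle\ge-\alpha\|x-x'\|^2\qquad(\xi\in\partial J(x),\ \xi'\in\partial J(x')).$$
Equivalently, $J+\frac\alpha2\|\cdot\|^2$ is convex. If $A$ is strongly monotone with constant $c$, the smallness condition of [13] reads $\alpha<c$ in this normalization. Parts (i) and (ii) below use standard arguments and are included to show that (iii) is sharp.

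**Theorem 2.** *Let $D=X$ be an infinite-dimensional Hilbert space, and let $A$ be bounded and linear with $\langle Ax,x\rangle\ge c\|x\|^2$, $c>0$. Let $m$ be the least point of the essential spectrum of $S=(A+A^*)/2$, and let $\alpha\ge0$.*

(i) *If $\alpha\le m$, a solution exists for every $f$ and every $J\in\mathcal J(\alpha)$. If $\alpha<m$, the problem is strongly well-posed exactly when its solution is unique.*

(ii) *If $A=A^*$, approximating sequences exist for every $f$ and every Lipschitz $J$.*

(iii) *If $A\ne A^*$ and $\alpha>m$, then for every $R>0$ there is $J\in\mathcal J(\alpha)$ with Lipschitz gradient such that*
$$\|Ax+\nabla J(x)\|\ge R\qquad(x\in X).$$
*For this $J$, no load with $\|f\|<R$ has an approximating sequence.*

*Proof.* (i) The positive part $Q=(mI-S)_+$ is compact. The operator
$$\mathcal M=A+Q+\partial J=(A+Q-\alpha I)+\partial\big(J+\tfrac\alpha2\|\cdot\|^2\big)$$
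is maximal monotone, and it is strongly monotone if $\alpha<m$. For $\delta>0$ and $t\in[0,1]$, every fixed point of the compact map $x\mapsto(\mathcal M+\delta I)^{-1}(f+tQx)$ satisfies $c\|x\|\le\|f\|+\operatorname{Lip}J$. The Leray–Schauder theorem gives a fixed point $x_\delta$ for $t=1$.

Along a sequence $\delta\to0$ we have $x_\delta\rightharpoonup x$ and $Qx_\delta\to Qx$. The graph of $\mathcal M$ is sequentially weak-to-norm closed, so $f+Qx\in\mathcal Mx$. Thus $x$ is a solution.

An approximating sequence $x_n$ is bounded by the same estimate. Along a subsequence $Qx_n$ converges. If $\alpha<m$, strong monotonicity of $\mathcal M$ makes this subsequence converge in norm to a solution. This proves the second assertion.

(ii) Here $\kappa(A)=0$, and Theorem 1 applies.

(iii) Let $K=A-S$. Choose orthonormal $z_1,z_2$ with $\langle Kz_1,z_2\rangle=-\beta<0$. Identify their span $Z$ with $\mathbb C$ by $z_1=1$ and $z_2=i$. Then $\langle Kz,iz\rangle=-\beta|z|^2$ on $Z$.

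Fix $m'\in(m,\alpha)$. The spectral subspace of $S$ for $[0,m']$ is infinite-dimensional. In it choose inductively an orthonormal sequence $v_n$, with $v_n$ orthogonal to $Z$, $AZ$, $A^*Z$ and all $Kv_l$, $l<n$. Its closed span $V$ satisfies
$$\langle Av,z\rangle=\langle Az,v\rangle=\langle Kv,v'\rangle=0,\qquad\langle Sv,v\rangle\le m'\|v\|^2\tag{3.11}$$
for $v,v'\in V$ and $z\in Z$.

On $V$ define
$$\Psi(v)=\int_0^{\|S^{1/2}v\|}\min(t,\sqrt{m'})\,dt.$$
Then $\Psi'(v)h=\theta\langle Sv,h\rangle$, where $\theta=\min(1,\sqrt{m'}/\|S^{1/2}v\|)$. The vector $\theta S^{1/2}v$ is the projection of $S^{1/2}v$ onto a ball. Hence $\Psi$ is Lipschitz and its gradient is $m'$-Lipschitz. Moreover, $\theta=1$ for $\|v\|\le1$, and $\theta\|Sv\|\le\sqrt{m'\|A\|}$ for all $v$.

Take a smooth $C$-pair on $V$ from Lemma 1. For small $\delta>0$ put
$$p=\delta q:V\to Z,\qquad\lambda=2\sqrt{m'\|A\|}+4\|A\|+2,\qquad\Lambda=\|A\|C^2+\beta+2.$$
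For $x=y+v$ with $y\in V^\perp$ and $v\in V$, define
$$J(x)=\lambda\pi_{\delta^3}(y-p(v))-\tfrac12\langle Sp(v),p(v)\rangle+\delta^2\Lambda g(v)-\Psi(v).$$
This function and its gradient are Lipschitz. Its first term is the supremum of the functions
$$\lambda\big(\langle w,y-p(v)\rangle+w_0\delta^3\big),\qquad\|w\|^2+w_0^2\le1,$$
whose gradients are $\lambda C\delta$-Lipschitz. The next two terms have $O(\delta^2)$-Lipschitz gradients. Therefore $J\in\mathcal J(m'+O(\delta))\subset\mathcal J(\alpha)$ for small $\delta$. We may also assume $\lambda\delta\le1$. Write $F=A+\nabla J$.

If $\|v\|>1$, then
$$\langle Sx,x\rangle-\theta\langle Sv,v\rangle\ge\theta\big(\langle Sx,x\rangle-\langle Sv,v\rangle\big)\ge-2\sqrt{m'\|A\|}\,\|y\|.$$
Together with (2.2) and (3.6), this gives
$$\langle Fx,x\rangle\ge\|y\|-\lambda\delta^3+\delta^2\Lambda\|v\|\ge\delta^2\|x\|.$$

If $\|v\|\le1$ and $H=y-p(v)$ has norm at least $\delta^3$, then
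$$\langle Fx,H\rangle\ge\langle A(p(v)+v),H\rangle+\tfrac\lambda2\|H\|\ge\|H\|.$$

Finally, let $\|v\|\le1$ and $\|y-p(v)\|<\delta^3$. Take $h$ from Definition 3 and put $H=p'(v)h+h$, so that $\|H\|\le C^2+C$. The first term of $J$ has zero derivative in direction $H$. By (3.11), uniformly in $x$,
$$\langle Fx,H\rangle=\delta^2\big(\langle Kq(v),q'(v)h\rangle+\Lambda g'(v)h\big)+O(\delta^3).$$
The bracket is at most $\|A\|C^2-\Lambda\le-\beta$ under (a), and at most $-\beta$ under (b).

Thus $\inf\|F\|>0$ for small $\delta$. Replacing $J$ by $t^2J(\cdot/t)$ preserves $\mathcal J(\alpha)$ and multiplies this infimum by $t$. □

*Example 2.* Let $O$ be a bounded domain, and equip $H_0^1(O)$ with the Dirichlet norm. For a constant vector $\mathbf b$, consider the convection–diffusion operator
$$\langle Au,v\rangle=\int_O\big(\nabla u\cdot\nabla v+(\mathbf b\cdot\nabla u)v\big).$$
Here $S=I$ and the skew part is compact. For $\mathbf b=0$, approximating sequences exist for every $\alpha$. For any $\mathbf b\ne0$, however small, they exist for all $f$ and all $J\in\mathcal J(\alpha)$ exactly when $\alpha\le1$.

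In finite dimensions the tube of Lemma 1 must end, but its end can be hidden.

**Lemma 2.** *There is an absolute constant $C$ with the following property. For large $n$ there are a set $\mathcal E$ of $N+1=\lfloor\exp((n-3)/256)\rfloor$ elements, an element $e_0\in\mathcal E$ and a map $\mathbf e:\mathbb R^n\to\mathcal E$. To each ordering $e_0,e_1,\dots,e_N$ of $\mathcal E$ there corresponds a smooth $C$-pair on $\mathbb R^n$ such that:*

(i) *every $v$ with $\mathbf e(v)\ne e_N$ is movable;*

(ii) *the germs of $g$ and $q$ at $v$ depend on the ordering only through the predecessor and successor of $\mathbf e(v)$, or their absence.*

*Proof.* Let $W=\mathbb R^{n-3}$. By Hoeffding's inequality, two independent normalized random sign vectors have inner product exceeding $\frac18$ in modulus with probability at most $2\exp(-(n-3)/128)$. A union bound gives a set $\mathcal E$ of $N+1$ unit vectors satisfying (3.1), with $B=1$ and $e_l^*=e_l$. Fix $e_0\in\mathcal E$, and carry out Steps 1–4 of Lemma 1 for each ordering, with the same constants.

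For $v=(y,t,w)$, let $\mathbf e(v)$ maximize $\langle e,w+e_0\rangle$ over $e\in\mathcal E$. Ties are broken by a rule independent of the ordering.

Suppose $v=\Xi(s,u)\in T$. Some vector has weight at least $\frac12$ in the convex combination $\Gamma(s)$, and its inner product with $w+e_0$ is at least $\frac7{16}-\delta_0$. For a vector of weight zero, the inner product is at most $\frac18+\delta_0$. Hence $\mathbf e(v)=e_l$ has positive weight. On the set (3.5) we have $\Gamma(s)=e_N$, which proves (i).

Positive weight also implies $|s-2\pi l|<2\pi-2$. On this range, $\Xi$ and $d$, as functions of $(s-2\pi l,u)$, are determined by $e_l$ and its neighbours. Consider two orderings that give $\mathbf e(v)$ the same predecessor and successor. Either $v\in T$ for both, and the germs coincide, or $v\notin T$ for both, and the germs do not depend on the ordering. This proves (ii).

The normalization in Step 5, applied also to $\mathbf e$, uses only absolute constants. □

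**Theorem 3.** *Let $A_0:\mathbb R^d\to\mathbb R^d$ be Lipschitz, monotone and coercive. Put $\kappa=\kappa(A_0)$ and $A_n=A_0\oplus I$ on the Euclidean space $\mathbb R^{d+n}$. Suppose that $J$ and $\nabla J$ are $L$-Lipschitz and are accessible only through the oracle $x\mapsto(J(x),\nabla J(x))$. Consider the task of finding $x$ with*
$$\|A_nx+\nabla J(x)\|\le\varepsilon.$$

(i) *If $\varepsilon>\kappa$, then for every $L$ a deterministic algorithm succeeds with at most $1+C_1(\varepsilon-\kappa)^{-2}$ queries, where $C_1$ depends only on $A_0$ and $L$.*

(ii) *If $0<\varepsilon<\kappa$, there is $L=L(A_0,\varepsilon)$ such that, for all large $n$, every randomized algorithm that succeeds with probability at least $\frac12$ for each such $J$ needs at least $\exp(n/300)$ queries in the worst case.*

An exact solution always exists here, by coercivity and Brouwer's theorem.

*Proof.* (i) Take $\Phi_0$ for $A_0$ from Proposition 1 with $k=\kappa$. The function
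$$E(z,v)=\Phi_0(z)+\tfrac12\|v\|^2+J(z,v)-J(0)$$
vanishes at $0$ and is bounded below by a constant depending only on $A_0$ and $L$. Put $F=A_n+\nabla J$ and $L'=L+\max(1,\operatorname{Lip}A_0)$. By (2.1),
$$E(x+h)\le E(x)+\langle Fx,h\rangle+\kappa\|h\|+\tfrac{L'}2\|h\|^2.$$
Start at $0$. While $\|Fx\|>\varepsilon$, take a step of length $(\varepsilon-\kappa)/L'$ in direction $-Fx$. Each step lowers $E$ by at least $(\varepsilon-\kappa)^2/(2L')$, which gives the bound.

(ii) Use (3.10) with $k=\varepsilon$, $Z=\mathbb R^d$, $V=\mathbb R^n$ and the pairs of Lemma 2. The loop $\omega$ can be chosen in $Z$ independently of $n$. The operators $A_n$ are uniformly Lipschitz and $C$ is absolute. Hence $M$, $\delta$, $\lambda$, $\Lambda$, and therefore $L$, can be chosen independently of $n$ and of the ordering.

The proof of Theorem 1 shows that $z+\delta v\notin\Omega(\varepsilon)$ whenever $v$ is movable. A successful output therefore has $\mathbf e(v)=e_N$. By Lemma 2(ii), each oracle call can be answered by revealing the neighbours of one element of $\mathcal E$.

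Choose the ordering uniformly at random, with $e_0$ first. Consider a deterministic algorithm making at most $\nu<N/2$ queries, and count its output as one more query. Before any query, the links revealed so far divide $\mathcal E$ into at least $N+1-2\nu$ chains. Conditionally on a history in which $e_N$ has not been queried, all orders of these chains beginning with the chain of $e_0$ are equally likely. The next query therefore selects $e_N$ with probability at most $1/(N-2\nu)$.

Thus the probability of success is at most $(\nu+1)/(N-2\nu)$. Averaging gives the same bound for randomized algorithms. Success with probability $\frac12$ requires $\nu\ge(N-2)/4$, and this exceeds $\exp(n/300)$ for large $n$. □

*Example 3.* Let $A_0=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix}$. For $\beta=0$, part (i) applies at every accuracy. For $\beta\ne0$, the circles of Example 1 give $\kappa=\infty$, so part (ii) applies at every accuracy. One skew coupling between two coordinates is enough to change the complexity from dimension-free to exponential.
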